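# Incremental hard thresholding pursuit over rings with random sensing: the sharp contraction threshold and the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

In distributed incremental hard thresholding pursuit (DIHTP), $J$ sensors pass an $s$-sparse estimate of a signal of length $N$ around a ring. Azarnia, Tinati, Sharifi and Shiri bounded the contraction of one sweep by a product of $J$ factors built from the restricted isometry constants of the nodes. We prove a deterministic theorem that contains this bound, and apply it to independent random matrices, including Gaussian and Rademacher ones. Let $J$ be fixed, let $s$ and $N/s$ tend to infinity, and give each node $(\alpha+o(1))s\ln(N/s)$ measurements. Let $\alpha_*=2.411\ldots$ be the real root of $\alpha^3+2\alpha^2-4\alpha-16$. For $\alpha>\alpha_*$, with high probability, every sweep multiplies the error by at most $(C/J)^{J/2}$, up to a noise term, for all sparse signals and initial estimates. Here $C$ does not depend on $J$, so all sufficiently long rings contract. This rate is optimal up to the value of $C$. For $\alpha<\alpha_*$, a sweep can increase the error, whatever $J$ is. The convergence range includes $\alpha_*<\alpha<4$, where no node satisfies the restricted isometry property of order $2s$.

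**Keywords:** Compressive sensing, Sensor networks, Incremental strategy, Hard thresholding pursuit, Sharp threshold.

## 1. Introduction

Compressive sensing reconstructs a sparse vector from few linear measurements. In a sensor network without a fusion center, the reconstruction should use short messages and few measurements at each node. Greedy methods suit this setting because their iterates are sparse.

One such method is Foucart's hard thresholding pursuit (HTP) [2], which converges when the restricted isometry constant satisfies $\delta_{3s}<1/\sqrt3$. Later guarantees for HTP and its relatives include [3]-[6]. All of these use the restricted isometry property (RIP).

Several network versions exist. The method of [7] reproduces a centralized iteration by aggregating vectors of length $N$. The method of [8] exchanges sparse estimates and converges when $\delta_{3s}<1/3$ at the nodes. The diffusion schemes of [9] assume restricted curvature bounds at the nodes. Azarnia et al. [1] introduced DIHTP, in which each node applies one HTP step to the estimate of its predecessor. Their main result, Theorem 1 of [1], multiplies Foucart's contraction factors around the ring.

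A product can be below one only if some factor is below one. Thus that theorem applies only when some node is already guaranteed to recover every sparse signal alone. The simulations in [1] nevertheless suggest that cooperation saves measurements at each node.

Other thresholding methods that use one block of measurements at a time are analyzed in [10]-[12]. The closest is [12], which uses independent subgaussian matrices and combines their individual restricted isometry constants. For a single Gaussian matrix and sublinear sparsity, Donoho and Tanner [13] showed that basis pursuit recovers a fixed signal from about $2s\ln(N/s)$ measurements, and all signals from about $2e\,s\ln(N/s)$. We know of no earlier sharp threshold or optimal rate for DIHTP.

We leave the algorithm unchanged and analyze a whole sweep at once. A signal can be chosen to be unfavorable for a few independent nodes, but not for many. Our contributions are as follows.

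- We prove a deterministic error bound that contains Theorem 1 of [1].
- In the asymptotic random model of Section 2, we show that $(\alpha_*+\varepsilon)s\ln(N/s)$ measurements per node give stable recovery of all sparse signals, once the ring length exceeds a constant independent of the dimensions.
- In the same model, we improve the factor per sweep from exponential in $J$ to $(C/J)^{J/2}$.
- We prove that $\alpha_*$ is the exact threshold for contraction of a sweep, and that the rate is optimal up to $C$.

*Notation:* Table 1 collects the main symbols.

Table 1: Symbols

| Symbol | Meaning |
|---|---|
| $\lVert\cdot\rVert$ | Euclidean norm of a vector, spectral norm of a matrix |
| $z_T$ | The vector $z$ with its entries outside $T$ set to zero |
| $A_T$, $A_T^\dagger$ | The column submatrix and its pseudoinverse, with outputs padded by zeros |
| $G_{W,W}$ | The principal submatrix of $G$ on $W$ |
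| $L_s(z)$ | The indices of $s$ entries of largest modulus, with ties broken arbitrarily |
| $\ell$, $L$ | $\ln(N/s)$ and $s\ln(N/s)$ |

## 2. Preliminaries

Node $j\in\{1,\dots,J\}$ holds an $m\times N$ matrix $A_j$ and the data $y_j=A_jx+e_j$. The signal $x$ is supported in a set $S$ with $|S|=s$. The noise $e_j$ is arbitrary, so the tail of an approximately sparse signal can be included in it.

We number the hops $t=1,2,\dots$ and read node indices modulo $J$. Starting from $z_0$, supported in a set $T_0$ of size $s$, DIHTP computes

$$
v_t=z_{t-1}+A_t^*(y_t-A_tz_{t-1}),\qquad T_t=L_s(v_t),\qquad z_t=(A_t)_{T_t}^\dagger y_t. \tag{1}
$$

Write $h_t=x-z_t$ for the error, and $x^n=z_{nJ}$ for the estimate after $n$ sweeps.

Let $\delta_k^j=\max_{|W|\le k}\|(A_j^*A_j-I)_{W,W}\|$. Theorem 1 of [1] states that, without noise and with all $\delta_{2s}^j<1$,

$$
\|x^n-x\|\le\Big(\prod_{j=1}^J\beta_j\Big)^n\|x^0-x\|,\qquad \beta_j=\frac{\sqrt2\,\delta^j_{3s}}{\sqrt{1-(\delta^j_{2s})^2}}. \tag{2}
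$$

**Random model.** All vectors are real. The entries of $\sqrt mA_1,\dots,\sqrt mA_J$ are independent copies of a fixed symmetric random variable $X$ of variance one. We assume that $\psi(\theta)=\ln\mathbb Ee^{\theta X}$ is finite and satisfies $\psi''\le K$ on $\mathbb R$, for some $K$. This covers the Gaussian law and every bounded symmetric law of variance one. The number $J$ is fixed, and

$$
s\to\infty,\qquad N/s\to\infty,\qquad m/L\to\alpha\in(0,\infty). \tag{3}
$$

"With high probability" means with probability tending to one in this limit.

Finally, let $\kappa_*=0.8294\ldots$ be the positive solution of

$$
\kappa+\frac{\kappa^3}{(1+\kappa)^2}=1, \tag{4}
$$

and put $\alpha_*=2/\kappa_*=2.411\ldots$. The left side of (4) is increasing, and $\kappa_*<5/6$.

## 3. The proposed analysis

We first treat arbitrary matrices, then random matrices, and then the limits of the algorithm.

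### 3.1. Convergence analysis of DIHTP for arbitrary matrices

The RIP compares Gram matrices with the identity. However, DIHTP selects new columns precisely because they correlate with the residual. We build this correlation into the reference matrix.

Fix $\kappa\ge0$ and put $\tau=\sqrt{\kappa/s}$. For a hop with $h_{t-1}\ne0$, define

$$
U_t=S\cup T_{t-1},\qquad F_t=T_t\setminus U_t,\qquad W_t=U_t\cup F_t,\qquad g_t=h_{t-1}/\|h_{t-1}\|.
$$

Let $\sigma_t$ vanish outside $F_t$ and contain the signs, or complex phases, of $v_t$ on $F_t$. We give zero the sign $1$. Set

$$
M_t=I+\tau g_t\sigma_t^*,\qquad D_t=\|(A_t^*A_t-M_t^*M_t)_{W_t,W_t}\|,\qquad d_t=D_t+\frac{\|(A_t^*e_t)_{W_t}\|}{\|h_{t-1}\|}. \tag{5}
$$

We call $d_t$ the *defect* of the hop. Let $\chi_j$ be the maximum of $\|u-(A_j)_T^\dagger A_ju\|$ over sets $T$ of size $s$ and $s$-sparse unit vectors $u$ vanishing on $T$.

**Theorem 1.** Let $0\le\kappa<\kappa_*$. There is a constant $C_\kappa$, depending only on $\kappa$, with the following property. Suppose that any $s$ columns of each real or complex matrix $A_j$ are linearly independent. For every run of (1) with $h_0,\dots,h_{n-1}\neq0$, there are numbers $a_t\in[0,\sqrt\kappa]$ such that

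$$
\|h_t\|\le\chi_t(\sqrt2\,d_t+a_t)\|h_{t-1}\|+\|(A_t)_{T_t}^\dagger e_t\|\qquad(1\le t\le n), \tag{6}
$$

$$
\sum_{t=1}^na_t^2\le C_\kappa\Big(1+\sum_{t=1}^nd_t^2\Big). \tag{7}
$$

The proof is in Appendix A.

For $\kappa=0$ and no noise, we have $a_t=0$ and $d_t\le\delta_{3s}^t$. Moreover, $w=u-A_T^\dagger Au$ satisfies $(A^*Aw)_T=0$, so $\|w_T\|\le\delta_{2s}\|w\|$. This gives $\chi\le(1-\delta_{2s}^2)^{-1/2}$ when $\delta_{2s}<1$. Hence (6) contains (2).

A positive $\kappa$ can make the defects much smaller. By (7), the resulting terms $a_t$ have a bounded sum of squares whenever the defects do, however many hops are made.

### 3.2. Convergence analysis of DIHTP for random matrices and noisy measurements

**Theorem 2.** In the random model, let $\alpha>\alpha_*$. There is a constant $C$, depending only on $\alpha$ and the law of $X$, such that the following holds for every fixed $J$. With high probability, simultaneously for all $s$-sparse $x$ and $x^0$, all noise vectors and all $n\ge1$,

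$$
\|x^n-x\|\le\rho_J\|x^{n-1}-x\|+C_J\max_j\|e_j\|,\qquad \rho_J=(C/J)^{J/2}. \tag{8}
$$

The constant $C_J$ depends only on $J$, $\alpha$ and the law of $X$.

The proof is in Appendix B.

For $J>C$, iterating (8) gives

$$
\|x^n-x\|\le\rho_J^n\|x^0-x\|+\frac{C_J}{1-\rho_J}\max_j\|e_j\|.
$$

Without noise, recovery is then exact after finitely many sweeps. Indeed, an error smaller than every nonzero $|x_i|$ forces the selected set to contain the support of $x$. The same $J$ matrices are reused in every sweep, and the signal, initial estimate and noise may depend on all of them.

### 3.3. Sharpness of the threshold and the rate

**Theorem 3.** In the noise-free random model, let $\alpha<\alpha_*$. For every fixed $J$, there are deterministic $s$-sparse vectors $x$ and $x^0$ such that $\|x^1-x\|>\|x^0-x\|$ with high probability.

The proof is in Appendix C.

Thus, below $\alpha_*$, no ring length gives a bound $\|x^n-x\|\le\rho^n\|x^0-x\|$ with $\rho\le1$ for all sparse $x$ and $x^0$. The example has a nonzero initial estimate and concerns the first sweep. It does not exclude convergence at a later time.

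**Theorem 4.** In the noise-free random model, let $\alpha>\alpha_*$. For every fixed $J$, there is a deterministic $s$-sparse $x\neq0$ such that, starting from $x^0=0$, with high probability

$$
\|x^1-x\|\ge\Big(\frac1{32\alpha J}\Big)^{J/2}\|x^0-x\|.
$$

The proof is in Appendix D.

Together, Theorems 2 and 4 show that the worst-case factor of a sweep is $J^{-J/2}e^{O(J)}$.

## 4. Comparison of the guarantees

Our comparison is analytical, and we report no simulations. Put $\kappa=2/\alpha$. When $|F_t|=s$, the largest eigenvalue of $M_t^*M_t$ is $1+\delta$, where $\delta>0$ solves $\delta^2/(1+\delta)=\kappa$. Apply Lemma 6(b) below at one node, with $T_0=S$ and $T_1$ disjoint from $S$. With high probability, every node satisfies

$$
\delta_{3s}^j\ge\delta_{2s}^j\ge\frac{1+\sqrt{1+2\alpha}}{\alpha}-o(1). \tag{9}
$$

This has three consequences.

1. For $\alpha<6+2\sqrt3\approx9.46$, every $\beta_j$ exceeds one or is undefined. Hence (2) gives no convergence.
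2. For $\alpha<4$, every $\delta_{2s}^j$ exceeds one. No improvement of the constant in a condition $\delta_{2s}^j<c$ or $\delta_{3s}^j<c$, with $c\le1$, can reach this part of Theorem 2.
3. For every $\alpha$, the factors $\beta_j$ are bounded away from zero. Hence (2) is at best exponential in $J$.

The constant $\alpha_*$ is also less than half of the constant $2e\approx5.44$ in the uniform guarantee for basis pursuit at one node [13]. These comparisons concern measurements per node. We claim no saving in the total $Jm$ over a centralized decoder.

## 5. Conclusions

For independent random sensing in the limit (3), sufficiently long DIHTP rings contract uniformly above $2.411\ldots\,s\ln(N/s)$ measurements per node, and no ring does so below this level. Above it, the worst-case factor per sweep is $J^{-J/2}e^{O(J)}$. Our constant $C$ comes from a compactness argument and is not explicit. The threshold for a prescribed short ring, and the corresponding questions for diffusion, are not settled here.

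## Appendix A. Proof of Theorem 1

For a single hop, drop the index $t$ and write

$$
h=h_{t-1},\quad h^+=h_t,\quad R=S\setminus T,\quad u=x_R,\quad \theta=\tau\|h\|,\quad k=\tau^2|F|\le\kappa,\quad \gamma=\|g_T\|^2.
$$

Since $\sigma^*h=0$, we have $M^*Mh=h+\theta\sigma$. Therefore

$$
v_W=x+\theta\sigma+\xi,\qquad\|\xi\|\le d\|h\|. \tag{A.1}
$$

Equation (A.1) and the next two lemmas hold for every $\kappa\geq0$. The first lemma adapts the support comparison of [2].

**Lemma 1.** There are $b_i\ge0$, $i\in R$, with $\|b\|\le\sqrt2d\|h\|$ and $|x_i|\le\theta+b_i$. Moreover, $\|u\|\le(\sqrt k+\sqrt2d)\|h\|$.

*Proof.* Take a bijection $\pi:S\setminus T\to T\setminus S$. From $|v_i|\le|v_{\pi(i)}|$ and (A.1),

$$
|x_i|\le\theta|\sigma_{\pi(i)}|+|\xi_i|+|\xi_{\pi(i)}|.
$$

Set $b_i=|\xi_i|+|\xi_{\pi(i)}|$. Both claims follow. ∎

**Lemma 2.** Define

$$
\omega=\frac{g^*u}{1+k(1-\gamma)},\qquad w=u+k\omega g_T-\omega\tau\sigma,\qquad f(k,\gamma)=\frac{k(1+k\gamma)}{(1+k(1-\gamma))^2}.
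$$

If $d$ is sufficiently small in terms of $\kappa$, then

$$
\|h^+-w\|=O_\kappa(d)\|h\|,\qquad \|w\|^2=\|u\|^2+|g^*u|^2f(k,\gamma). \tag{A.2}
$$

If also $\kappa\le5/6$, then $\|w\|^2\le\frac43\|u\|^2$, $|\omega|\le\|h\|$ and $k|\omega|\le\|h\|/2$.

*Proof.* Direct calculation gives $Mw=u-k\omega g_{T^c}-\omega\tau\sigma$ and $g^*Mw=\omega$. Hence $M^*Mw=u-k\omega g_{T^c}$, which vanishes on $T$.

The normal equations give $(A^*Ah^+)_T=-(A^*e)_T$. The vector $h^+-w$ is supported in $T$, and

$$
\|(A^*A(h^+-w))_T\|\le d\|h\|+d\|w\|=O_\kappa(d)\|h\|.
$$

Since $M^{-1}=I-\tau g\sigma^*$, the least eigenvalue of $A_T^*A_T$ is at least $(1+\sqrt\kappa)^{-2}-d$. This proves the first part of (A.2). The second holds because the three terms of $w$ have disjoint supports.

Now let $\kappa\le5/6$. For small $d$, Lemma 1 gives $\|u\|\le\|h\|$, so $|\omega|\le\|h\|$. Put $\lambda=k(1-\gamma)$ and use $|g^*u|^2\le(1-\gamma)\|u\|^2$. The remaining claims follow from

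$$
(1-\gamma)f(k,\gamma)\le\frac{\lambda(2-\lambda)}{(1+\lambda)^2}\le\frac13,\qquad k|\omega|\le\frac{\sqrt{k\lambda}}{1+\lambda}\|u\|\le\frac{\|u\|}2.\qquad∎
$$

The next lemma is where (4) enters.

**Lemma 3.** For $\kappa<\kappa_*$, there is an integer $n_0=n_0(\kappa)$ with the following property. If $n_0$ consecutive hops have defects at most $1/n_0$, then the error after one of them is at most half the error entering the first.

*Proof.* Suppose not. For every $n$ there is then a run, in some dimension, with $\|h_0\|=1$, and with $d_t\le1/n$ and $\|h_t\|>1/2$ for $t\le n$. For large $n$, Lemma 2 gives $\|h_t\|\le2^t$.

Pass to a diagonal subsequence along which $\|h_t\|^2$, $\|u_t\|^2$, $k_t$ and $\gamma_t$ converge for each fixed $t$. Denote the limits by $E_t,V_t,k_t,\gamma_t$. Below, $o(1)$ refers to this limit. Lemmas 1 and 2 give

$$
\tfrac14\le E_t\le\tfrac43V_t,\qquad V_t\le k_tE_{t-1}\le\tfrac56E_{t-1}. \tag{A.3}
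$$

Call hop $t$ *slow* if $E_t\ge\frac{14}{15}E_{t-1}$. There are infinitely many slow hops, because $E_t\ge1/4$. Each satisfies $k_t\ge V_t/E_{t-1}\ge7/10$.

*Step 1: all slow hops occur at one scale.* Let $p$ and $p'$ be slow. Since $|R_p|\ge|F_p|$, the set $R_{p'}\setminus R_p$ has at most $s-|F_p|$ elements. Lemma 1 at hop $p'$ gives

$$
\tfrac7{10}E_{p'-1}\le V_{p'}\le V_p+(\kappa-k_p)E_{p'-1}\le\tfrac56E_{p-1}+\tfrac2{15}E_{p'-1}.
$$

Thus $E_{p'-1}\le\frac{25}{17}E_{p-1}$. By (A.3), a slow hop multiplies $E$ by at most $10/9$, and the other hops decrease it. If $t_0$ is the first slow hop, it follows that

$$
E_t<\tfrac53E_{p-1}\quad\text{for all }t\ge t_0\text{ and all slow }p. \tag{A.4}
$$

*Step 2: the error approaches a box.* Fix a slow $p>t_0$. Put $H=\frac53E_{p-1}$ and

$$
\mathcal K=\{z:\ |z_i|\le\tau\sqrt H\text{ for all }i,\ \ |z_i|\le|x_i|\text{ for }i\in S\}.
$$

For $t_0<t<p$, consider the three disjointly supported terms of $w$ at hop $t$. By Lemma 1 and (A.4), the first is within $o(1)$ of $\mathcal K$. The second is a restriction of $h_{t-1}$ multiplied by a scalar of modulus at most $1/2$. The third belongs to $\mathcal K$. Since $\mathcal K$ is a product of centered intervals or discs,

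$$
\operatorname{dist}(h_t,\mathcal K)\le\tfrac12\operatorname{dist}(h_{t-1},\mathcal K)+o(1).
$$

With $\varepsilon_p=2^{t_0+1-p}$, we obtain $\operatorname{dist}(h_{p-1},\mathcal K)\le\varepsilon_p\sqrt H+o(1)$.

*Step 3: late slow hops contract.* Write $V_p/E_{p-1}=\kappa-\Delta$, so that $0\le\kappa-k_p\le\Delta\le2/15$. The vector $h_{p-1}$ vanishes on $F_p$, and $T_p\setminus F_p$ has $s-|F_p|$ elements. The two constraints defining $\mathcal K$ therefore give, in the limit,

$$
\gamma_p\le\tfrac53\Delta+O(\varepsilon_p),\qquad |g_p^*u_p|^2/E_{p-1}\le\kappa^2+O(\varepsilon_p).
$$

On $[0,1]^2$, the function $f$ is Lipschitz and nondecreasing in both variables. For $\gamma\le2/9$ and $\kappa\le5/6$,

$$
\partial_\gamma f(\kappa,\gamma)\le\frac{3\kappa^2}{(1+\kappa(1-\gamma))^2}\le3\Big(\frac{45}{89}\Big)^2<\frac45.
$$

Using (A.2) and $\frac43\kappa^2<1$, we conclude that

$$
\frac{E_p}{E_{p-1}}\le\kappa-\Delta+\kappa^2\Big(\frac{\kappa}{(1+\kappa)^2}+\frac43\Delta\Big)+O(\varepsilon_p)\le\kappa+\frac{\kappa^3}{(1+\kappa)^2}+O(\varepsilon_p).
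$$

Since $\kappa<\kappa_*$, all sufficiently late hops, slow or not, contract by a fixed factor below one. This contradicts $E_t\ge1/4$. ∎

**Proof of Theorem 1.** Define $a_t\geq0$ by

$$
a_t^2=\|h_{t-1}\|^{-2}\sum_{i\in R_t}\min(|x_i|,\theta_t)^2\le\kappa.
$$

Lemma 1 gives $\|u_t\|\le(a_t+\sqrt2d_t)\|h_{t-1}\|$. Since $h^+=u-A_T^\dagger Au-A_T^\dagger e$, inequality (6) follows.

If $i\in R_t$ and $|x_i|>2\theta_t$, then $b_i>\theta_t$. Consequently,

$$
a_t^2\le2d_t^2+\sum_{i\in S:\,|x_i|\le2\theta_t}\frac{|x_i|^2}{\|h_{t-1}\|^2}. \tag{A.5}
$$

Call a hop *regular* if $d_t\le1/n_0$. Enlarge $n_0$ so that a regular hop at most doubles the error. At most $n_0^2\sum d_t^2$ hops are irregular, and each has $a_t^2\le\kappa$. The regular hops form at most $1+n_0^2\sum d_t^2$ intervals.

Split each interval into blocks, ending a block as soon as its entering error has been halved. By Lemma 3, each block has at most $n_0$ hops. If a block has entering error $\varepsilon$, the errors entering its hops lie in $(\varepsilon/2,2^{n_0}\varepsilon]$.

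Over this block, an index $i$ contributes at most $4n_0|x_i|^2/\varepsilon^2$ to the sums in (A.5). It contributes nothing unless $|x_i|/\varepsilon\le2^{n_0+1}\tau$. The entering errors of successive blocks decrease by a factor of at least two, so the total contribution of $i$ over the interval is $O_{n_0}(\tau^2)$. Summing over $i\in S$ gives $O_{n_0}(\kappa)$ per interval. This proves (7). ∎

## Appendix B. Proof of Theorem 2

Put $\kappa=2/\alpha$. Lemmas 4-6 hold for every $\alpha>0$. Positive constants $c,C,c_0,\dots$ depend only on $\alpha$ and the law of $X$. In particular, they do not depend on $J$ or on the parameter $\eta$ below.

Since $\psi''\le K$, every exponential tilt of $X$, after centering, is subgaussian with variance proxy $K$. We use the standard Hoeffding, Bernstein and net estimates [14]. In particular, for a fixed $W$ with $|W|\le3s$,

$$
\mathbb P(\|A_W^*A_W-I\|>t)\le\exp(Cs-cm\min(t,t^2)). \tag{B.1}
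$$

**Lemma 4.** With high probability, the following event $\mathcal G$ holds for a matrix $A$ of the model: every $3s$-sparse $h$ satisfies

$$
c\|h\|\le\|Ah\|_1/\sqrt m\le\|Ah\|\le C\|h\|.
$$

*Proof.* The upper bound follows from (B.1), since $\binom N{3s}\le e^{3L}$. For the lower bound we use the compressible-incompressible decomposition, as in [15].

For a fixed unit $h$, the variables $Y_k=\sqrt m(Ah)_k$ are independent, with variance one and bounded fourth moments. The Paley-Zygmund and Hoeffding inequalities give $\|Ah\|_1\ge2c_1\sqrt m$, except with probability $e^{-c_2m}$. The $\lceil\delta s\rceil$-sparse unit vectors have a net of any fixed mesh with $e^{(\delta+o(1))L}$ points. For a small constant $\delta$, the upper bound and a union bound therefore give $\|Ah\|_1\ge c_1\sqrt m$ for all these vectors.

Write a $3s$-sparse unit vector as $h'+h''$, where $h'$ contains its $\lceil\delta s\rceil$ largest entries. If $\|h''\|\le c_3:=\min(1/2,c_1/(4C))$, then $\|Ah\|_1\ge c_1\sqrt m/4$.

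Otherwise, use $\|h''\|_\infty\le(\delta s)^{-1/2}\to0$. The Berry-Esseen theorem, applied conditionally on the contribution of $h'$, gives $\mathbb P(|Y_k|\le\vartheta)\le\vartheta/c_3+o(1)$. For a small constant $\vartheta$,

$$
\mathbb P(\|Ah\|_1<\vartheta\sqrt m/2)\le2^m(2\vartheta/c_3)^{m/2}\le e^{-5L}.
$$

On each support, take a net within this second class of vectors, of mesh $\vartheta/(4C)$. There are $e^{3L+O(s)}$ net points in total. A union bound and the upper estimate finish the proof. ∎

On $\mathcal G$, all the directions $Ah/\|Ah\|$ belong to

$$
\mathcal R=\{r\in\mathbb R^m:\|r\|=1,\ \|r\|_1\ge c_0\sqrt m\}.
$$

Call a coordinate of $r$ *large* if its modulus exceeds $s^{1/4}/\sqrt m$, and let $\zeta(r)$ be the norm of the large part. The next lemma uses Cramér's exponential change of measure.

**Lemma 5.** For $r\in\mathcal R$, put $\Lambda(\lambda)=\sum_k\psi(\lambda r_k)$. In large dimensions there is a unique $\lambda=\lambda(r)>0$ with $\lambda\Lambda'(\lambda)-\Lambda(\lambda)=\ell$. Put $\mu=(\psi'(\lambda r_k))_k$ and $q=\Lambda'(\lambda)=\langle\mu,r\rangle$. Uniformly in $r$, both $\lambda$ and $q$ lie in $[c\sqrt\ell,C\sqrt\ell]$, and

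$$
\|\mu/\sqrt{2\ell}-r\|\le C\zeta(r)+o(1). \tag{B.2}
$$

For fixed $\eta\in(0,1)$ and independent copies $X_k$ of $X$, in large dimensions,

$$
\mathbb P\Big(\sum_kr_kX_k\ge(1-\eta)q\Big)\ge e^{-(1-\eta/4)\ell}. \tag{B.3}
$$

*Proof.* The large coordinates have $\ell_1$-norm at most $\sqrt m\,s^{-1/4}$. Hence the others have squared Euclidean norm at least $c_0^2/4$. For $0\le t\le4\sqrt\ell/c_0$, they satisfy $tr_k=O(s^{-1/4})$. Throughout this range,

$$
c_0^2/5\le\Lambda''(t)\le K,\qquad\Lambda''(t)=1+O(\zeta^2)+o(1).
$$

The function $\mathcal I(\lambda)=\lambda\Lambda'(\lambda)-\Lambda(\lambda)=\int_0^\lambda t\Lambda''(t)\,dt$ is strictly increasing. The displayed estimates give the existence of $\lambda$, the bounds on $\lambda$ and $q$, and $\lambda/\sqrt{2\ell}=1+O(\zeta^2)+o(1)$. Also, $|\mu_k|\le K\lambda|r_k|$ for all $k$, and $\mu_k=(1+o(1))\lambda r_k$ outside the large coordinates. This proves (B.2).

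Choose $\lambda'\in(0,\lambda)$ with $\Lambda'(\lambda')=(1-\eta/2)q$. The Legendre transform of $\Lambda$ is convex and vanishes at zero, so $\mathcal I(\lambda')\le(1-\eta/2)\ell$. Under the tilt by $\lambda'$, the sum in (B.3) has mean $(1-\eta/2)q$ and variance at most $K$. It is within $\sqrt{2K}$ of this mean with probability at least $1/2$. Undoing the tilt bounds the probability in (B.3) below by $\frac12\exp(-\mathcal I(\lambda')-\lambda'\sqrt{2K})$, which suffices. ∎

To treat all runs at once, define an *$\eta$-chain* as follows. It consists of sets $S,T_0,\dots,T_J$ of size $s$, unit vectors $g_t$ supported in $U_t=S\cup T_{t-1}$, and vectors $n_t$ with $\|n_t\|\le\eta$. We require that $F_t=T_t\setminus U_t$ index the $|F_t|$ entries of largest modulus, outside $U_t$, of $A_t^*(A_tg_t+n_t)$. Let $\sigma_t$ carry their signs, and define $D_t$ by (5).

A sweep with nonzero errors and $\|e_t\|\le\eta\|h_{t-1}\|$ is such a chain, with $n_t=e_t/\|h_{t-1}\|$. A shorter chain can always be extended to length $J$.

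**Lemma 6.** Let $J$ be fixed.

(a) For every sufficiently small fixed $\eta>0$, with high probability all $\eta$-chains satisfy
$$\sum_{t=1}^JD_t^2\le C(1+J\eta).$$

(b) Fix deterministic $S,T_0$ and $\varepsilon>0$. With high probability, every chain with these initial sets and with all $n_t=0$ has the following properties at each $t$: $D_t\le\varepsilon$, and at least $s$ entries of $A_t^*A_tg_t$ outside $U_t$ have modulus at least $(1-\varepsilon)\tau$.

*Proof.* For every $U$ with $s\le|U|\le2s$, fix an $\eta$-net of the unit sphere on $U$, with at most $(3/\eta)^{2s}$ points. In Steps 1-3 we work at one node, whose columns are denoted by $\mathbf a_i$. For a net point $g'$, put $r=Ag'/\|Ag'\|$, and take $\lambda,\mu,q$ from Lemma 5.

*Step 1: many columns reach the level $q$.* The columns outside $U$ are independent of $r$. Given $r\in\mathcal R$, the number of them satisfying

$$
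\sqrt m\langle\mathbf a_i,r\rangle\ge(1-\eta)q \tag{B.4}
$$

is binomial, with mean at least $\frac s2e^{\eta\ell/4}$ by (B.3). It is below $2s$ with probability at most $\exp(-se^{\eta\ell/4}/16)$. There are only $e^{O(L)}$ pairs $(U,g')$. So, with high probability, $\mathcal G$ holds and every pair has at least $2s$ such columns.

*Step 2: selected sets have a large likelihood ratio.* For fixed $U,g'$, a set $F$ disjoint from $U$ with $|F|\le s$, and signs $\sigma$ on $F$, define

$$
\mathcal L=\prod_{i\in F}\exp\big(\lambda\sigma_i\sqrt m\langle\mathbf a_i,r\rangle-\Lambda(\lambda)\big).
$$

Set $\mathcal L=1$ if $r$ is undefined or lies outside $\mathcal R$.

Suppose the event of Step 1 holds, and consider a hop of a chain. Let $g'$ be a net point within $\eta$ of $g$. The unit vector $\tilde r$ in the direction of $Ag+n$ satisfies $\|\tilde r-r\|\le C\eta$. Choose a set $F'$ of $|F|$ indices satisfying (B.4). The selection rule gives

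$$
\sum_{i\in F}\sigma_i\langle\mathbf a_i,\tilde r\rangle\ge\sum_{i\in F'}\langle\mathbf a_i,\tilde r\rangle.
$$

On $\mathcal G$, replacing $\tilde r$ by $r$ changes either sum by at most $C\eta\sqrt s$. Hence

$$
\ln\mathcal L\ge|F|\big((1-\eta)\lambda q-\Lambda(\lambda)\big)-C\eta\lambda\sqrt{sm}\ge|F|\ell-C\eta L. \tag{B.5}
$$

*Step 3: the defect is small under the tilted law.* Fix $U,g',F,\sigma$, and put $W=U\cup F$. Let $M'$ and $D'$ be the quantities in (5) formed with $g'$, with $M'$ restricted to $W$. Put $\Delta=D'+\zeta(r)$. We claim that, uniformly in the fixed data,

$$
\mathbb E\big[\mathcal L\,e^{cL\Delta^2}\mathbf 1_{\mathcal G}\big]\le e^{o(L)}. \tag{B.6}
$$

Let $\mathbb Q$ be the probability measure with density $\mathcal L$. Under $\mathbb Q$, the matrix $A_U$ keeps its law. Given $A_U$ with $r\in\mathcal R$, the entries of $\sqrt mA_F$ are independent, with means $\sigma_i\mu_k$ and variances $\psi''(\lambda r_k)$. These variances have average $1+o(1)$ over $k$, since at most $m/\sqrt s$ coordinates are large.

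Put $B=A_W-\mu\sigma^*/\sqrt m$. On $\mathcal G$ we have $\|B\|\le C$. We bound the three blocks of $B^*B-I$.

- The block on $U$ is covered by (B.1).
- For a fixed unit $z$ on $F$, conditionally on $A_U$, the coordinates of $Bz$ are independent, centered and subgaussian with proxy $K/m$. Bernstein's inequality applies to $\|Bz\|^2$, whose mean is $1+o(1)$.
- For fixed unit vectors $z$ on $F$ and $z'$ on $U$, the variable $\langle Bz,Az'\rangle$ is conditionally centered and subgaussian with proxy $C/m$, whenever $\|A_U\|\le C$.

Taking $1/4$-nets, of size $e^{O(s)}$, gives

$$
\mathbb Q(\|B^*B-I\|>t,\ \mathcal G)\le e^{o(L)-cLt^2}\qquad(t\ge0). \tag{B.7}
$$

The same bound holds for $\zeta(r)$. Indeed, with $Y_k=\sqrt m(Ag')_k$, on $\mathcal G$ we have

$$
\zeta(r)^2\le\frac Cm\sum_kY_k^2\mathbf 1\{|Y_k|>cs^{1/4}\}.
$$

The summands are independent. Since $Y_k$ is subgaussian, each summand has exponential moment $1+o(1)$ at a small fixed parameter. Markov's inequality gives the asserted tail bound.

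Finally, $A_W-BM'=(\mu/\sqrt m-\tau Bg')\sigma^*$. Since $Bg'=Ag'$, we have $\|r-Bg'\|\le\|B^*B-I\|$. Using (B.2) and $2L/m\to\kappa$, we obtain on $\mathcal G$

$$
D'\le C\big(\zeta(r)+\|B^*B-I\|\big)+o(1).
$$

Thus $\Delta$ also has a tail bound of the form (B.7). Integrating it, with a smaller $c$, proves (B.6).

*Step 4: summation over the ring.* A *label* is a deterministic choice of $S,T_0$ and of $(g_t',T_t,\sigma_t)$ for $1\le t\le J$. Allow $P$ initial pairs $(S,T_0)$, and define

$$
Z=\sum_{\text{labels}}\ \prod_{t=1}^Je^{-|F_t|\ell}\,\mathcal L_t\,e^{cL\Delta_t^2}\,\mathbf 1_{\mathcal G_t}.
$$

For a fixed label, the factors depend on different matrices and are independent. At each hop there are $e^{O_\eta(s)}=e^{o(L)}$ choices of $g_t'$, $T_t\cap U_t$ and the signs. The choices of $F_t$ have total weight at most

$$
\sum_Fe^{-|F|\ell}\le(1+s/N)^N\le e^s.
$$

By (B.6), $\mathbb EZ\le Pe^{o(L)}$. Hence $Z\le Pe^{\eta L}$ with high probability.

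By (B.5), the label of any chain contributes at least $\exp(cL\sum_t\Delta_t^2-CJ\eta L)$ to $Z$. So all chains with an allowed initial pair satisfy

$$
c\sum_{t=1}^J\Delta_t^2\le\frac{\ln P}L+CJ\eta. \tag{B.8}
$$

Also, $D_t\le\Delta_t+C\eta$. Taking $P=\binom Ns^2\le e^{2L+2s}$ proves (a).

For (b), take $P=1$, so that $\Delta_t\le C\sqrt{J\eta}$. We have $\|Ag'\|^2=1+O(D')$. Together with (B.2) and (B.4), this shows that $2s$ entries of $A^*Ag'$ outside $U$ are at least $(1-C\sqrt{J\eta})\tau$. Replacing $g'$ by $g$ changes these entries by a vector of norm at most $C\eta$. At least $s$ of them therefore change by at most $C\eta/\sqrt s=O(\eta)\tau$. Choosing $\eta$ small in terms of $J$ and $\varepsilon$ proves (b). ∎

**Proof of Theorem 2.** Now $\kappa<\kappa_*$. Fix a small $\eta\le1/J$, and work on the events of Lemmas 4 and 6(a). Lemma 4 gives $\chi_j\le C$ and $\|(A_j)_T^\dagger\|\le C$ for $|T|=s$. Put $\nu=\max_j\|e_j\|$, and consider any sweep, with its hops numbered $1,\dots,J$.

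Suppose first that $\|h_{t-1}\|>\nu/\eta$ at every hop. The sweep is then an $\eta$-chain, and $d_t\le D_t+C\eta$. Hence $\sum d_t^2\le C$, and (7) gives $\sum a_t^2\le C$. By (6),

$$
\sum_{t=1}^J\frac{\|h_t\|^2}{\|h_{t-1}\|^2}\le C\sum_{t=1}^J(d_t^2+a_t^2+\eta^2)\le C.
$$

The arithmetic-geometric mean inequality yields $\|h_J\|\le(C/J)^{J/2}\|h_0\|$.

Otherwise, some $\|h_{t-1}\|$ is at most $\nu/\eta$. The proof of (6) with $\kappa=0$ gives $\|h_t\|\le C(\|h_{t-1}\|+\nu)$ at every hop, even one with zero entering error. At most $J$ applications give $\|h_J\|\le C_J\nu$. The two cases prove (8). ∎

## Appendix C. Proof of Theorem 3

In this appendix and the next, $\kappa=2/\alpha$ and $o(\cdot)$ is understood in probability. For deterministic $x,z_0$ and no noise, Lemma 6(b) and (A.1) give, at each hop $t\le J$ with $h_{t-1}\ne0$,

$$
d_t=o(1),\qquad \min_{i\in T_t}|(v_t)_i|\ge(1-o(1))\theta_t,\qquad\|(v_t-x)_{U_t}\|=o(\theta_t\sqrt s).
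$$

Consequently, for each fixed $\varepsilon>0$,

$$
\#\{i\in T_t\cap U_t:\ |x_i|\le(1-\varepsilon)\theta_t\}=o(s). \tag{C.1}
$$

Now let $\kappa>\kappa_*$, and put

$$
\varphi(E)=1+\frac{\kappa}{(1+\kappa)^2E}.
$$

This function is decreasing on $(0,\infty)$ and is a strict contraction of $[1,\infty)$. Let $E_*>1$ be its fixed point. By (4), $\varphi(1/\kappa)>1/\kappa$, so $E_*>1/\kappa$. Choose $E_0$ with $\max(1,1/\kappa)<E_0<E_*$, and set $E_t=\varphi(E_{t-1})$. Since $|E_t-E_*|<E_*-E_0$, we have $E_t>E_0$ for every $t\ge1$.

Let $x$ equal $s^{-1/2}$ on $S$. Let $z_0$ equal $\sqrt{(E_0-1)/s}$ on a set $T_0$ disjoint from $S$. We show by induction that

$$
\|h_t\|^2=E_t+o(1),\qquad \|h_t-x-\phi_t\|=o(1), \tag{C.2}
$$

for a vector $\phi_t$ that vanishes on $S$ and has $\|\phi_t\|_\infty=O(s^{-1/2})$. This holds at $t=0$ with $\phi_0=-z_0$.

Assume it at $t-1$. Since $\kappa E_{t-1}>1$, (C.1) gives $|T_t\cap U_t|=o(s)$. Hence

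$$
k_t\to\kappa,\qquad\gamma_t\to0,\qquad\|u_t-x\|\to0,\qquad g_t^*u_t\to E_{t-1}^{-1/2}.
$$

Lemma 2 now gives (C.2) at $t$, with $\phi_t=-\omega_t\tau\sigma_t$. Therefore $\|h_J\|^2/\|h_0\|^2\to E_J/E_0>1$. ∎

## Appendix D. Proof of Theorem 4

Here $\kappa<1$. Put $\varepsilon=\kappa/(8(J+1))$. Choose disjoint sets $G_0,\dots,G_J\subset S$, each of size $\lfloor s/(J+1)\rfloor$. Let $x$ be constant on each $G_t$, with $\|x_{G_t}\|^2=\varepsilon^t$, and zero elsewhere. With $z_0=0$, we have $1\le\|h_0\|^2\le2$.

We show by induction that $\|h_t\|^2\ge\varepsilon^t/2$ with high probability. If this holds at $t-1$, then $\theta_t^2\ge\kappa\varepsilon^{t-1}/(2s)$. For $i\in G_t$,

$$
x_i^2=(1+o(1))\frac{\kappa\varepsilon^{t-1}}{8s}\le\Big(\frac14+o(1)\Big)\theta_t^2.
$$

By (C.1), only $o(s)$ indices of $G_t$ are selected. Thus $\|h_t\|^2\ge(1-o(1))\varepsilon^t$, which completes the induction. Finally,

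$$
\frac{\|h_J\|}{\|h_0\|}\ge\frac12\varepsilon^{J/2}\ge\Big(\frac{\kappa}{64J}\Big)^{J/2}=\Big(\frac1{32\alpha J}\Big)^{J/2}.\qquad∎
$$
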